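# A DIRECT PROOF OF THE STABLE LIMIT THEOREM FOR MARTINGALE TRANSFORMS, WITH APPLICATION TO GARCH ESTIMATION

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Mikosch and Straumann [*Ann. Statist.* **34** (2006) 493–522] on stable limits of stationary martingale transforms. The noise is i.i.d. and regularly varying with index $\alpha\in(0,2)$, centered if $\alpha>1$ and symmetric if $\alpha=1$. The multipliers are functions of the past noise and have a moment of order greater than $\alpha$. One elementary inequality compares the characteristic function of the transform with that of an i.i.d. sum, and dominated convergence finishes the argument. No point processes, martingale limit theorems, stopping times or ergodic theorems are used. The mixing condition of the original theorem is not needed, and its condition on the extremal index always holds for nonzero multipliers. Together with the standard likelihood theory, the result gives the stable limit of the Gaussian quasi maximum likelihood estimator for GARCH processes whose squared innovations are regularly varying with index in $(1,2)$.

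**1. Introduction.** The problem considered here arises in the estimation of the GARCH$(p,q)$ model

$$(1.1)\qquad X_t=\sigma_tZ_t,\qquad \sigma_t^2=\alpha_0+\sum_{i=1}^p\alpha_iX_{t-i}^2+\sum_{j=1}^q\beta_j\sigma_{t-j}^2,\qquad t\in\mathbb Z,$$

whose innovations $Z_t$ are i.i.d. with mean zero and variance one. At the true parameter, the score of the Gaussian quasi likelihood is a constant multiple of a *martingale transform*

$$\mathbf S_n=\sum_{t=1}^n\mathbf G_tY_t,$$

where $Y_t=Z_t^2-1$ and $\mathbf G_t$ is a function of $Y_{t-1},Y_{t-2},\dots$. When $Z_t^2$ is regularly varying with index $\alpha\in(1,2)$, the summands have infinite variance and the estimator has a stable limit. This was proved by Hall and Yao [13].

Mikosch and Straumann [18] derived this fact from a general theorem on $\mathbf S_n$, their Theorem 3.2. Its proof rests on the point process theory of Davis and Hsing [9] and Davis and Mikosch [10]. They assume a mixing condition and a positive extremal index. They then verify joint regular variation, an anticlustering condition and the negligibility of the small summands.

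A shorter route is offered by the principle of conditioning of Jakubowski [15]. It was combined with ergodic theory to obtain stable limits in Jakubowski [16], which is the closest earlier work known to us. See also El Machkouri, Jakubowski and Volný [11], and the related results of Surgailis [21] and Arvanitis and Louka [1]. That route already dispenses with mixing and identifies the limit, and we claim neither improvement as new. Applied to $\mathbf S_n$, it starts from an expansion of the characteristic function of the noise and takes four further steps:

1. The sequence $(\mathbf G_t)$ is shown to be ergodic.
2. The ergodic theorem is applied to the sum of the deviations from $1$ of the conditional characteristic functions of the summands.
3. A second-order estimate turns convergence of this sum into convergence of the random product of these functions.
4. The principle of conditioning passes from the random product to the characteristic function of $\mathbf S_n$. Its usual proof divides by the product and stops the resulting martingale before the denominator becomes small.

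The purpose of this paper is to show that all four steps can be avoided. We keep the classical expansion, but apply it to the single summand at time $0$. By stationarity, the characteristic function of $\mathbf S_n$ differs from its i.i.d. counterpart by at most the largest covariance between *one* centered random variable and the exponential of a normalized sum of past terms. This variable is close in $L^1$ to a function of finitely many $Y_t$. The corresponding finitely many terms of the sum vanish after normalization, and the remaining terms are independent of that function. This is inequality (3.5) below, and it is all that the proof of the stable limit needs about dependence.

The ingredients are old. The comparison is Lindeberg's telescoping device, and another telescoping argument for stable limits, under mixing and anticlustering conditions, is given by Bartkiewicz et al. [3]. Approximation by functions of finitely many innovations is familiar from [5], Section 21, although here it needs no rate. The deletion of finitely many summands is the argument behind Rényi's mixing limit theorems [19]. Our contribution is the observation that these devices suffice for the theorem.

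Section 2 contains the classical facts that we use. The theorem is stated and proved in Section 3 and applied to GARCH estimation in Section 4.

**2. Preliminaries.** Nothing in this section concerns dependent sequences. We write $(\mathbf u,\mathbf x)$ for the inner product, $|\mathbf x|$ for the max-norm, and $c$ for a finite constant that may change from line to line.

*Regularly varying noise.* A random variable $Y$ is regularly varying with index $\alpha\in(0,2)$ if $T(x)=P(|Y|>x)$ is a regularly varying function with index $-\alpha$ and $P(\pm Y>x)/T(x)\to p_\pm$ as $x\to\infty$. Choose $a_n>0$ with $nT(a_n)\to1$. Then $(a_n)$ is regularly varying with index $1/\alpha$. Moreover,

$$(2.1)\qquad nEf(Y/a_n)\to\int f\,d\nu$$

for every bounded continuous $f$ that vanishes near $0$, where $\nu(x,\infty)=p_+x^{-\alpha}$ and $\nu(-\infty,-x)=p_-x^{-\alpha}$ for $x>0$.

Suppose also that $EY=0$ if $\alpha>1$, and that $Y$ is symmetric if $\alpha=1$. The characteristic function $\varphi$ of $Y$ then has the classical expansion

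$$(2.2)\qquad 1-\varphi(s)\sim\kappa\,T(1/s),\qquad s\downarrow0.$$

Here $\kappa=\pi/2$ if $\alpha=1$, and otherwise

$$\kappa=\Gamma(1-\alpha)\big(\cos(\pi\alpha/2)-i(p_+-p_-)\sin(\pi\alpha/2)\big);$$

see [12] or [14], Section 2.6. In all cases $\operatorname{Re}\kappa>0$. Put

$$(2.3)\qquad \psi_n(s)=n\big(1-\varphi(s/a_n)\big),\qquad \psi(s)=\begin{cases}\kappa s^\alpha,&s\ge0,\\ \bar\kappa|s|^\alpha,&s<0.\end{cases}$$

LEMMA 2.1. *Under these assumptions, $\psi_n(s)\to\psi(s)$ for every real $s$. For each $r>\alpha$ there is a constant $c$ such that*

$$(2.4)\qquad |\psi_n(s)|+nP(|sY|>a_n)\le c\,(1+|s|^r),\qquad n\ge1,\ s\in\mathbb R.$$

PROOF. The convergence follows from (2.2), from $nT(a_n/s)\to s^\alpha$ for $s>0$, and from $\varphi(-s)=\overline{\varphi(s)}$.

Potter's bound ([6], Theorem 1.5.6) gives $x_0>0$ such that $T(y)\le c(x/y)^rT(x)$ for $x\ge y\ge x_0$. With a larger $c$ this also holds for $0<y<x_0\le x$, because $T(y)\le1$ and $T(x_0)>0$. Taking $x=a_n$ and $y=a_n/|s|$ bounds the second term in (2.4) for $|s|\ge1$. The finitely many $n$ with $a_n<x_0$ only affect $c$, and the case $|s|<1$ follows by monotonicity.

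The first term is bounded by a multiple of the second, since $|1-\varphi(s)|\le cP(|sY|>1)$ for all $s$. Near $0$ this follows from (2.2). Away from $0$, the left side is at most $2$ and the probability is bounded below. □

*Multivariate regular variation.* We use the following standard criterion, with $(a_n)$ as above; see [20], Theorem 6.1, and [2] for the class of test functions. Let $\mu$ be a nonzero measure on $\mathbb R^k\setminus\{\mathbf0\}$ that is finite outside each neighborhood of $\mathbf 0$ and satisfies $\mu(tA)=t^{-\alpha}\mu(A)$ for $t>0$. Suppose that

$$(2.5)\qquad nEf(\mathbf X/a_n)\to\int f\,d\mu$$

for all bounded Lipschitz functions $f$ that vanish near $\mathbf0$. Then the vector $\mathbf X$ is regularly varying with index $\alpha$. Its *spectral vector* has the law of $\mathbf x/|\mathbf x|$ under the normalized restriction of $\mu$ to $\{|\mathbf x|>1\}$.

**3. Stable limits for martingale transforms.** The setting is that of [18], Section 3. Let $(Y_t)_{t\in\mathbb Z}$ be i.i.d., let $\mathcal F_t=\sigma(Y_{t-1},Y_{t-2},\dots)$, and let $\mathbf G_t$ be an $\mathcal F_t$-measurable random vector in $\mathbb R^d$. Write

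$$\mathbf Y_t=\mathbf G_tY_t,\qquad \mathbf S_n=\mathbf Y_1+\cdots+\mathbf Y_n.$$

As in [18], each of the sequences $(\mathbf G_t)$ and $(\mathbf Y_t)$ is assumed to be strictly stationary. This holds, for example, if $\mathbf G_t=g(Y_{t-1},Y_{t-2},\dots)$ for a fixed measurable function $g$.

3.1. *Basic assumptions.* We need two conditions.

A.1. $Y_0$ is regularly varying with index $\alpha\in(0,2)$. It has mean zero if $\alpha>1$ and is symmetric if $\alpha=1$.

A.2. $E|\mathbf G_0|^r<\infty$ for some $r>\alpha$.

The symbols $a_n$, $\nu$, $\varphi$, $\psi_n$ and $\psi$ now refer to $Y=Y_0$. In particular, $nP(|Y_0|>a_n)\to1$.

3.2. *Main result.* The following statement contains Theorem 3.2 of [18].

THEOREM 3.1. *Let $(\mathbf S_n)$ be the martingale transform above, and assume* A.1 *and* A.2.

(a) *We have $a_n^{-1}\mathbf S_n\xrightarrow{d}\mathbf X_\alpha$, where $\mathbf X_\alpha$ is the strictly $\alpha$-stable vector with*

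$$(3.1)\qquad Ee^{i(\mathbf u,\mathbf X_\alpha)}=e^{-\Lambda(\mathbf u)},\qquad \Lambda(\mathbf u)=E\psi\big((\mathbf u,\mathbf G_0)\big),\qquad \mathbf u\in\mathbb R^d.$$

(b) *If $P(\mathbf G_0\neq\mathbf0)>0$, all finite-dimensional distributions of $(\mathbf Y_t)$ are regularly varying with index $\alpha$. If $(\boldsymbol\theta^{(k)}_{-k},\dots,\boldsymbol\theta^{(k)}_k)$ denotes the spectral vector of $(\mathbf Y_{-k},\dots,\mathbf Y_k)$, then*

$$(3.2)\qquad \gamma:=\lim_{k\to\infty}\frac{E\big(|\boldsymbol\theta_0^{(k)}|^\alpha-\max_{1\le j\le k}|\boldsymbol\theta_j^{(k)}|^\alpha\big)_+}{E|\boldsymbol\theta_0^{(k)}|^\alpha}=1.$$

REMARK 3.2. The theorem in [18] also assumes the mixing condition $\mathcal A(a_n)$, with a restriction on the block lengths. It asserts regular variation, the existence of $\gamma$ and, provided $\gamma>0$, convergence to an unspecified stable law. The case $\mathbf G_0=\mathbf0$ a.s., in which all summands vanish, is tacitly excluded there.

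REMARK 3.3. The proof of convergence in (a) uses A.1 and A.2 only to obtain $a_n\to\infty$ and (3.3) below. Suppose instead that $EY_0=0$, $EY_0^2<\infty$ and $E|\mathbf G_0|^2<\infty$, and take $a_n=\sqrt n$ and $\psi(s)=s^2EY_0^2/2$. Then $\psi_n\to\psi$ and $|\psi_n|\le\psi$, so (3.3) holds again. The same proof therefore gives the normal limit in the light-tailed case.

PROOF OF THEOREM 3.1. (a) *The stable limit.* Fix $\mathbf u$ and put $H=(\mathbf u,\mathbf G_0)$. By Lemma 2.1, A.2 and dominated convergence,

$$(3.3)\qquad \psi_n(H)\to\psi(H)\quad\text{in }L^1.$$

Hence $D_n=\psi_n(H)-E\psi_n(H)$ converges in $L^1$ to $D=\psi(H)-\Lambda(\mathbf u)$. Suppressing the dependence of $\xi_t$ and $\Pi_k$ on $n$, write

$$\xi_t=e^{i(\mathbf u,\mathbf Y_t)/a_n},\qquad \rho_n=E\xi_0,\qquad \Pi_k=\xi_{-1}\cdots\xi_{-k},\qquad \Pi_0=1.$$

Since $H$ is $\mathcal F_0$-measurable and $Y_0$ is independent of $\mathcal F_0$,

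$$E(\xi_0\mid\mathcal F_0)=\varphi(H/a_n)=1-\psi_n(H)/n=\rho_n-D_n/n.$$

In particular, $\rho_n^n=(1-E\psi_n(H)/n)^n\to e^{-\Lambda(\mathbf u)}$.

The product $\Pi_k$ is $\mathcal F_0$-measurable, so the stationarity of $(\mathbf Y_t)$ gives

$$E\Pi_{k+1}=E(\xi_0\Pi_k)=\rho_nE\Pi_k-n^{-1}E(D_n\Pi_k).$$

We iterate this for $k=0,\dots,n-1$ and use $|\rho_n|\le1$ to obtain

$$(3.4)\qquad \big|Ee^{i(\mathbf u,\mathbf S_n)/a_n}-\rho_n^n\big|=|E\Pi_n-\rho_n^n|\le\max_{0\le k<n}|E(D_n\Pi_k)|.$$

Let $V$ be any integrable function of $Y_{-1},\dots,Y_{-m}$ with mean zero. Let $\Pi_k'=\prod_{m<j\le k}\xi_{-j}$, which equals $1$ if $k\le m$. This product depends only on $(Y_t)_{t<-m}$, so it is independent of $V$ and $E(V\Pi_k')=0$. Therefore

$$E(D_n\Pi_k)=E\big((D_n-V)\Pi_k\big)+E\big(V(\Pi_k-\Pi_k')\big).$$

All factors $\xi_t$ have modulus one, so $|\Pi_k-\Pi_k'|\le\sum_{j=1}^m|\xi_{-j}-1|$. Thus (3.4) yields

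$$(3.5)\qquad \big|Ee^{i(\mathbf u,\mathbf S_n)/a_n}-\rho_n^n\big|\le E|D_n-V|+\sum_{j=1}^mE\Big(|V|\,\big|e^{i(\mathbf u,\mathbf Y_{-j})/a_n}-1\big|\Big).$$

Keep $m$ and $V$ fixed and let $n\to\infty$. The sum tends to zero by dominated convergence, so the right side tends to $E|D-V|$. This can be made arbitrarily small. Indeed, the integrable functions of finitely many of $Y_{-1},Y_{-2},\dots$ are dense in $L^1(\mathcal F_0)$, and centering an approximation at most doubles its error because $ED=0$.

We have shown that $Ee^{i(\mathbf u,\mathbf S_n)/a_n}\to e^{-\Lambda(\mathbf u)}$. Since $|\Lambda(\mathbf u)|\le c|\mathbf u|^\alpha$, Lévy's continuity theorem applies. The limit is strictly $\alpha$-stable because $\Lambda(t\mathbf u)=t^\alpha\Lambda(\mathbf u)$ for $t>0$.

(b) *Regular variation and the value of $\gamma$.* This part is independent of (a). We use Breiman's dominated convergence argument [8] and, as in [18] and [17], the fact that two summands are rarely large together. For $s<t$ and $\delta>0$, conditioning on $\mathcal F_t$ and applying (2.4) gives

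$$(3.6)\qquad nP(|\mathbf Y_s|>\delta a_n,\ |\mathbf Y_t|>\delta a_n)\le cE\big[(1+|\mathbf G_t/\delta|^r)I_{\{|\mathbf Y_s|>\delta a_n\}}\big]\to0.$$

Let $f$ be a bounded function on $(\mathbb R^d)^h$ that has Lipschitz constant $L$ and vanishes on $\{|\mathbf x|\le\eta\}$ for some $\eta>0$. Put $f_t(\mathbf x)=f(\mathbf0,\dots,\mathbf x,\dots,\mathbf0)$, with $\mathbf x$ in position $t$. For $0<\delta<\eta$,

$$\Big|f(\mathbf x_1,\dots,\mathbf x_h)-\sum_{t=1}^hf_t(\mathbf x_t)\Big|\le L\delta\sum_{t=1}^hI_{\{|\mathbf x_t|>\eta\}}+(h+1)\|f\|_\infty\sum_{s<t}I_{\{|\mathbf x_s|>\delta,\,|\mathbf x_t|>\delta\}}.$$

This is clear if two blocks have norm above $\delta$. Otherwise, either no block has norm above $\eta$ and the left side is zero, or exactly one does and the Lipschitz bound applies.

Substitute $\mathbf x_t=\mathbf Y_t/a_n$, take expectations and multiply by $n$. By (2.4) and A.2, the first term on the right contributes at most $c\delta$, with $c$ independent of $n$ and $\delta$. The second contributes $o(1)$ by (3.6). Letting $n\to\infty$ and then $\delta\downarrow0$, we get

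$$nEf\big(a_n^{-1}(\mathbf Y_1,\dots,\mathbf Y_h)\big)=\sum_{t=1}^hnEf_t(\mathbf G_0Y_0/a_n)+o(1)\to\sum_{t=1}^hE\int f_t(\mathbf G_0y)\,\nu(dy).$$

In the last step we applied (2.1) conditionally on $\mathbf G_0$, with the integrable bound $c(1+|\mathbf G_0/\eta|^r)$ supplied by (2.4).

The limit is $\int f\,d\mu_h$ for a measure $\mu_h$ that is homogeneous of order $-\alpha$ and is carried by the vectors with exactly one nonzero block. For each $t$ we have $\mu_h(|\mathbf x_t|>1)=E|\mathbf G_0|^\alpha\in(0,\infty)$. Thus (2.5) holds, which proves regular variation.

For $h=2k+1$, the spectral vector has exactly one nonzero block, whose norm is one and whose position is uniformly distributed. The numerator and the denominator in (3.2) therefore both equal $1/(2k+1)$. □

**4. Gaussian quasi maximum likelihood estimation with heavy-tailed innovations.** We now deduce Theorem 4.4 of [18]. That result assumes that $Z_0$ has a density, in order to verify the mixing condition. Neither the assumption nor the verification is needed here. As in [18], the analysis of the likelihood is taken from Berkes, Horváth and Kokoszka [4].

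4.1. *The estimator.* Let $(X_t)$ be the strictly stationary solution of (1.1) with true parameter $\boldsymbol\theta_0$. For $\boldsymbol\theta=(\alpha_0,\dots,\alpha_p,\beta_1,\dots,\beta_q)^T$, put $A_{\boldsymbol\theta}(z)=\sum_{i=1}^p\alpha_iz^i$ and $B_{\boldsymbol\theta}(z)=1-\sum_{j=1}^q\beta_jz^j$. The parameter set is

$$K=\{\boldsymbol\theta:\ m_0\le\alpha_i,\beta_j\le M_0,\ \beta_1+\cdots+\beta_q\le\bar\beta\},$$

where $0<m_0<M_0$ and $qm_0<\bar\beta<1$. With $A_{\boldsymbol\theta}(z)/B_{\boldsymbol\theta}(z)=\sum_{j\ge1}b_j(\boldsymbol\theta)z^j$, define

$$h_t(\boldsymbol\theta)=\frac{\alpha_0}{B_{\boldsymbol\theta}(1)}+\sum_{j\ge1}b_j(\boldsymbol\theta)X_{t-j}^2,\qquad L_n(\boldsymbol\theta)=-\frac12\sum_{t=1}^n\Big(\frac{X_t^2}{h_t(\boldsymbol\theta)}+\log h_t(\boldsymbol\theta)\Big).$$

Then $h_t(\boldsymbol\theta_0)=\sigma_t^2$. Restricting the series to $j<t$ gives an observable version $\widehat L_n$ of $L_n$. The quasi maximum likelihood estimator $\hat{\boldsymbol\theta}_n$ maximizes $\widehat L_n$ over $K$. Set

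$$\mathbf G_t=h_t'(\boldsymbol\theta_0)/\sigma_t^2,\qquad \mathbf J=E(\mathbf G_0\mathbf G_0^T).$$

We use the conditions of [4]:

C.1. $E|Z_0|^{2+\delta}<\infty$ for some $\delta>0$, and $Z_0^2$ is not constant.

C.2. $P(|Z_0|\le t)=o(t^\mu)$ as $t\downarrow0$, for some $\mu>0$.

C.3. $\boldsymbol\theta_0$ is an interior point of $K$, and the polynomials $A_{\boldsymbol\theta_0}$ and $B_{\boldsymbol\theta_0}$ are coprime.

Under C.1–C.3, the following facts are obtained in [4] in the course of proving consistency and asymptotic normality. They do not require $EZ_0^4<\infty$, which serves there for the central limit theorem for the score; compare [18], Section 4.3.

(i) $\hat{\boldsymbol\theta}_n\to\boldsymbol\theta_0$ a.s.

(ii) $\mathbf G_0$ has moments of all orders, and $\mathbf J$ is positive definite.

(iii) Almost surely, $n^{-1}L_n''$ converges uniformly near $\boldsymbol\theta_0$ to a continuous function whose value at $\boldsymbol\theta_0$ is $-\mathbf J/2$.

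(iv) $n^{-1/2}\sup_K|\widehat L_n'-L_n'|\to0$ a.s.

4.2. *The limit distribution.* It remains to combine these facts with Theorem 3.1.

THEOREM 4.1. *Let $(X_t)$ be a stationary* GARCH$(p,q)$ *process for which $Z_0^2$ is regularly varying with index $\alpha\in(1,2)$ and* C.2, C.3 *hold. Choose $a_n$ with $nP(Z_0^2>a_n)\to1$. Then $\hat{\boldsymbol\theta}_n$ is strongly consistent and*

$$na_n^{-1}(\hat{\boldsymbol\theta}_n-\boldsymbol\theta_0)\xrightarrow{d}\mathbf J^{-1}\mathbf X_\alpha,$$

*where $\mathbf X_\alpha$ is given by* (3.1) *with $\kappa=\Gamma(1-\alpha)e^{-i\pi\alpha/2}$. The limit is $\alpha$-stable and is not concentrated on a hyperplane.*

PROOF. Regular variation with $\alpha>1$ implies C.1, so (i)–(iv) hold. The noise $Y_t=Z_t^2-1$ satisfies A.1 with $p_+=1$, and $nP(|Y_0|>a_n)\to1$. The stationary volatility $\sigma_t^2$ is a fixed measurable function of $Z_{t-1}^2,Z_{t-2}^2,\dots$; see [7]. Hence $\mathbf G_t$ is a fixed measurable function of $Y_{t-1},Y_{t-2},\dots$, and A.2 follows from (ii). Theorem 3.1 gives

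$$2a_n^{-1}L_n'(\boldsymbol\theta_0)=a_n^{-1}\mathbf S_n\xrightarrow{d}\mathbf X_\alpha.$$

By (i) and C.3, almost surely $\widehat L_n'(\hat{\boldsymbol\theta}_n)=\mathbf0$ for all large $n$. Since $\sqrt n=o(a_n)$, (iv) shows that $a_n^{-1}L_n'(\hat{\boldsymbol\theta}_n)\to\mathbf0$ a.s. On the other hand,

$$a_n^{-1}L_n'(\hat{\boldsymbol\theta}_n)=\tfrac12a_n^{-1}\mathbf S_n+\mathbf M_n\,na_n^{-1}(\hat{\boldsymbol\theta}_n-\boldsymbol\theta_0),$$

where, by (i) and (iii),

$$\mathbf M_n=\int_0^1n^{-1}L_n''\big(\boldsymbol\theta_0+v(\hat{\boldsymbol\theta}_n-\boldsymbol\theta_0)\big)\,dv\to-\mathbf J/2\quad\text{a.s.}$$

Slutsky's lemma gives the asserted convergence. Finally, since $\mathbf J$ is positive definite,

$$\operatorname{Re}\Lambda(\mathbf u)=(\operatorname{Re}\kappa)\,E|(\mathbf u,\mathbf G_0)|^\alpha>0,\qquad \mathbf u\ne\mathbf0.$$

Thus no nonzero linear functional of the limit is constant. □
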